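# The Computational Cost of Focused Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computing time needed to attain the risk of focused model averaging over all $2^k$ sub-models of a Gaussian linear regression. Let $\eta$ be the spectral distance between the identity and the partial correlation matrix of the $k$ auxiliary regressors. Under local-to-zero conditions, the cost is $\exp(k\eta^2)$, up to logarithmic factors in the exponent and polynomial factors in $k$. The focused weighted-average least squares (FWALS) estimator reproduces the all-subset estimator when $k\eta^2\to0$, and a new random search reproduces it at the stated cost in general. Conversely, under the randomized exponential time hypothesis, no faster estimator of any form can uniformly retain a fixed part of the all-subset gain over the full model. When collinearity is unrestricted, we identify the best polynomial-time substitute: unless NP = RP, the smallest worst-case excess risk is obtained from the narrow and full regressions alone.

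## 1 Introduction

An empirical researcher is often sure of the parameter to be estimated but unsure which control variables belong in the regression. Model averaging responds by combining the competing specifications. The weights may target overall fit, as in Hansen (2007), or the parameter of interest. The second approach originates in the focused information criterion (FIC) of Claeskens and Hjort (2003) and Hjort and Claeskens (2003). For linear regression, Liu (2015) chooses the weights by minimizing an estimate of the mean squared error of the focused parameter. We call this the FIC estimator.

With $k$ auxiliary regressors the FIC estimator involves $2^k$ sub-models. Yin (2026) proposes FWALS, which uses the semi-orthogonalization of Magnus, Powell and Prüfer (2010) to leave only $k$ weights. He describes it as sub-optimal, but finds in simulations that its risk is close to that of FIC. This raises a basic question. Can the risk of all-subset focused averaging always be obtained cheaply, and if not, how much computation does it require?

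We show that the answer is governed by $\Delta=k\eta^2$, where $\eta$ measures the collinearity of the auxiliary regressors. FWALS and FIC agree when $\Delta\to0$ (Theorem 1). For every $\Delta$, a random search reproduces FIC at a cost whose exponent is of order $\Delta\log\Delta$ (Theorem 2). The search also applies when $\eta$ is the distance to a block or factor structure.

Our main result is that this exponent is necessary up to logarithms (Theorem 3). Consider the regressions in which FIC removes at least one third of the variance that the auxiliary regressors add to the focused estimate. In the worst case over these regressions, every faster estimator removes none of it. Without a bound on collinearity we obtain an exact limit: no polynomial-time estimator has a smaller worst-case excess risk over FIC than the best rule based on two regressions (Theorem 4). Both lower bounds are conditional on standard complexity hypotheses.

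These results differ from two strands of the literature. The first constructs scalable averaging methods. Charkhi, Claeskens and Hansen (2016) use singleton models with weights of either sign. Zhu et al. (2023), Peng (2025), and Cui and Yang (2026) study all-subset benchmarks for prediction, using transformed or orthogonal designs or adaptive candidate lists. Knaeble et al. (2024) compute the extreme bounds of a coefficient (Leamer 1983) by branch and bound, without a guarantee of improving on enumeration. To our knowledge, neither a sub-exponential guarantee for FIC averaging under correlated designs nor a computational lower bound for it was previously available.

The second strand concerns the hardness of sparse regression; see Natarajan (1995), Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), and Lin, Mirrokni and Woodruff (2026). These results apply to algorithms that must return a sparse vector. Xie and Huang (2026) give average-case evidence of barriers for testing linear functionals. Our lower bounds place no restriction on the form of the estimate and use only worst-case hypotheses. Theorem 3 holds even for designs whose condition number tends to one.

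The lower bounds borrow three tools. They use the short probabilistically checkable proofs of Dinur (2007) and Ben-Sasson and Sudan (2008). They use the pruning argument of Ogiwara and Watanabe (1991); see also Beigel, Kummer and Stephan (1995). They also use a moment-curve encoding of subset sum, as in Khachiyan (1995) and Erickson (1999).

Section 2 sets out the model, and Section 3 introduces the search estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Model Specification

Consider
$$y=X_1\beta_1+X_2\beta_2+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,I_N),$$
where $[X_1\;X_2]$ is fixed and has full column rank. The core regressors $X_1$ enter every sub-model, $X_2$ contains the $k$ auxiliary regressors, and the focused parameter is $\mu=D_\mu^\top\beta_1$. This is the finite-sample form of the homoskedastic limit problem in Liu (2015) and Yin (2026). With $M_1=I-X_1(X_1^\top X_1)^{-1}X_1^\top$, put
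$$Q=\frac{X_2^\top M_1X_2}{N},\qquad b=X_2^\top X_1(X_1^\top X_1)^{-1}D_\mu,\qquad \delta=\sqrt N\beta_2,$$
$$c=\frac{X_2^\top M_1y}{\sqrt N}\sim\mathrm N(Q\delta,Q).$$

The narrow regression has $\sqrt N(\hat\mu_{\rm narrow}-\mu)\sim\mathrm N(\psi,\tau_0^2)$, independently of $c$, where $\psi=b^\top\delta$ and $\tau_0^2$ depends only on $X_1$ and $D_\mu$. We study estimators $\hat\mu_{\rm narrow}-\hat\psi/\sqrt N$, where $\hat\psi$ is any function of $(Q,b,c)$, possibly randomized. By sufficiency, this covers the risk of every estimator that is equivariant under shifts of $y$ by the core regressors. The scaled mean squared error is $\tau_0^2+\mathrm{Risk}(\hat\psi)$, where
$$\mathrm{Risk}(\hat\psi)=\mathbb E(\hat\psi-\psi)^2 .$$
Every positive definite $Q$ and every $b\ne0$ can occur with a single core regressor. We choose units so that $b^\top Q^{-1}b=1$.

For $S\subseteq[k]=\{1,\dots,k\}$, let $g_S$ be the vector $Q_{SS}^{-1}b_S$ padded with zeros. Sub-model $S$ gives
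$$\hat\psi_S=g_S^\top c,\qquad t_S=g_S^\top b=\mathrm{Var}(\hat\psi_S)\in[0,1].$$
The full model gives $T=\hat\psi_{[k]}\sim\mathrm N(\psi,1)$, which has risk one. Since $\mathrm{Cov}(\hat\psi_S,T)=t_S$, an unbiased estimate of the risk of $\sum_Sw_S\hat\psi_S$ is
$$\Big(T-\sum_Sw_S\hat\psi_S\Big)^2+2\sum_Sw_St_S-1. \tag{1}$$
This is the bias-corrected plug-in criterion. The estimator $\hat\psi_{\rm FIC}$ is the value of $\sum_S w_S\hat\psi_S$ at a minimizer of (1) over the simplex. That value is unique.

FWALS first scales $Q$ to have unit diagonal. It then applies the same rule to the orthogonal design $(I,Q^{-1/2}b,Q^{-1/2}c)$, for which (1) depends on only $k$ regressor-wise weights.

## 3 Random-Search Averaging Estimator

Fix a positive definite benchmark matrix $Q_0$. The leading case is $Q_0=I$. Define
$$A=Q_0^{-1/2}QQ_0^{-1/2}-I,\quad v=Q_0^{-1/2}b,\quad Z=Q_0^{-1/2}c,\quad a_S=Q_0^{1/2}g_S,$$
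so that $\hat\psi_S=\langle a_S,Z\rangle$ and $t_S=\langle a_S,v\rangle$. Let $\Pi_S$ be the orthogonal projection onto the columns of $Q_0^{1/2}$ indexed by $S$. The normal equations read
$$a_S=\Pi_S(v-Aa_S). \tag{2}$$

Near a fitted sub-model $R$, we approximate the displacement $a_S-a_R$ by
$$h_S=\Pi_S(v-Aa_R)-a_R .$$
For a vector $u$, let $\mathsf N(R,u)$ be a set $S$ that minimizes $|h_S-u|^2$ to within a tolerance $\zeta$. Since $|\Pi_Sg-z|^2=|z|^2-\langle g,\Pi_S(2z-g)\rangle$, computing $\mathsf N(R,u)$ is one instance of the *benchmark problem*
$$\text{maximize }\ p_S^\top\big((Q_0)_{SS}\big)^{-1}q_S\ \text{ over } S,\text{ to within }\zeta, \tag{3}$$
for given vectors $p$ and $q$. When $Q_0=I$, the solution is simply $S=\{j:p_jq_j>0\}$.

Suppose $\|A\|\le\eta$ in spectral norm, and let $\Delta=k\eta^2$. If $\eta>1/16$, we enumerate all sub-models. Otherwise, take an accuracy parameter $\gamma\in(0,1/2]$ and set
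$$D=\sqrt{1+\Delta},\qquad \kappa=D/\gamma^3,\qquad d_\ell=2^{1-\ell},\qquad \lambda_\ell=\kappa/d_\ell .$$
Let $L$ be the least integer with $d_L\le\gamma^2/D$. Put $\zeta=d_L^2/128$ and $p_0=\frac14\exp\{-2(512\kappa)^2\}$. The estimator $\hat\psi_{\rm RS}$ is computed in three steps.

1. Run $\lceil(k+1/\gamma)p_0^{-L}\rceil$ independent walks. Each starts at $R_0=\emptyset$ and sets $R_{\ell+1}=\mathsf N\big(R_\ell,\xi_\ell/(512\lambda_\ell)\big)$ for $\ell<L$, with fresh draws $\xi_\ell\sim\mathrm N(0,I+A)$.
2. Form a list containing the full model. For every walk, add $\mathsf N(R_\ell,\pm Z/\lambda_\ell)$ for each $\ell<L$. Also add $\mathsf N\big(R_L,d_L^2(rZ-v)/\gamma\big)$ for each $r$ in a grid of mesh $\gamma^2/k$ in $[-1,1]$.
3. Minimize (1) over weights supported on the list.

The walks do not use the response. The last step is a convex problem in the plane, and the result is a convex combination of sub-model estimates in the original regressors.

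**Remark 1.** Problem (3) is also easy when $Q_0$ is block diagonal with blocks of size $O(\log k)$. For a factor structure $Q_0=I+FF^\top$, where $F$ has rows $F_j^\top$, the objective equals
$$\sum_{S}p_jq_j-\Big(\sum_Sp_jF_j\Big)^\top\Big(I+\sum_SF_jF_j^\top\Big)^{-1}\Big(\sum_Sq_jF_j\Big).$$
With a fixed number of factors, this is a Lipschitz function of a fixed number of sums. Rounding the summands and using dynamic programming solves (3) in time polynomial in $k$, $|p|$, $|q|$, $\|F\|$ and $1/\zeta$. The equicorrelated population design simulated by Yin (2026) has one factor.

## 4 The Computational Cost of Focused Averaging

We use the following conditions.

**Assumption 1 (Collinearity).** $Q$ has unit diagonal and $\|Q-I\|\le\eta$.

**Assumption 2 (Local-to-zero condition).** $\delta^\top Q\delta\le B^2k$, and $|\mathbb E\hat\psi_S-\psi|\le B$ for every $S$.

Assumption 2 is a version of the local framework that is uniform in $k$. The local coefficients are bounded on average, and the biases for the focused parameter are comparable to its standard error.

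### 4.1 Upper Bounds

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E(\hat\psi_{\rm FWALS}-\hat\psi_{\rm FIC})^2\le8(2+B)\sqrt\Delta .$$

**Theorem 2.** *For every $\epsilon>0$ and $B>0$ there are $\gamma$ and $C$ with the following property. For every $Q_0$ with $\|A\|\le\eta$, and under Assumption 2,*
$$\mathbb E(\hat\psi_{\rm RS}-\hat\psi_{\rm FIC})^2\le\epsilon .$$
*The number of benchmark problems and sub-model fits is at most*
$$k^2\exp\{C(1+\Delta)\log(2+\Delta)\}.$$

All three estimators lie within distance one of $T$ (Lemma 1), so their risks are at most four. A mean squared difference of $\epsilon$ therefore implies a risk difference of at most $4\sqrt\epsilon$.

Under Assumption 1, the search runs in polynomial time when $\Delta=O(\log k/\log\log k)$. For a fixed number of core regressors and a sample of $N$ independent Gaussian rows with population partial covariance $Q_0$, one has $\Delta=O_p(k^2/N)$.

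### 4.2 A Matching Lower Bound

An algorithm receives $Q$ and a positive multiple of $b$, both rational. It may read binary digits of $c$ and use random bits. Running times are stated up to a polynomial in the length of the design and of the integer parts of $c$.

The statement NP = RP means that satisfiability has a randomized polynomial-time algorithm. The randomized exponential time hypothesis (rETH) says that 3-SAT with $n$ clauses has no randomized algorithm running in time $2^{o(n)}$; see Impagliazzo, Paturi and Zane (2001).

**Theorem 3.** *There is an absolute constant $C_0$, and for every $\epsilon\in(0,1/3)$ there is a $B$, such that the following holds. Let $\eta=\eta_0k^{-\alpha}$, where $0<\eta_0\le1$ and $0\le\alpha<1/2$ are rational. Suppose that an estimator satisfies*
$$\mathrm{Risk}(\hat\psi)\le1-\epsilon\quad\text{whenever Assumptions 1 and 2 hold and }\mathrm{Risk}(\hat\psi_{\rm FIC})\le\tfrac23 . \tag{4}$$

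*(a) If it runs in polynomial time, then NP = RP.*

*(b) If it runs in time $\exp(k\eta^2/\log^{C_0}k)$, then rETH is false.*

The level $1-\epsilon$ cannot be raised, since the full model has risk one. On the regressions in (4), time $\exp\{O(\Delta\log\Delta)\}$ gives a worst-case risk arbitrarily close to $2/3$ or below. Reducing the exponent by a power of $\log k$ loses the whole gain.

In particular, under rETH, matching the risk of FIC to within any fixed margin below $1/3$ costs $\exp(k^{1-2\alpha+o(1)})$ for large $B$. The same is true of approximating $\hat\psi_{\rm FIC}$ with mean squared error $0.03$.

The theorem also gives FWALS an optimality property. By Theorem 1, it reproduces FIC for every $\alpha>1/2$. Unless NP = RP, no polynomial-time estimator extends this guarantee to any $\alpha<1/2$.

### 4.3 Comparison with Two-Regression Approaches

We now drop Assumptions 1 and 2 and keep only $|\psi|\le B$. Define
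$$\mathrm{Regret}_B(\hat\psi)=\sup\big\{\mathrm{Risk}(\hat\psi)-\mathrm{Risk}(\hat\psi_{\rm FIC})\big\},$$
where the supremum is over all $k$, all rational designs, and all $\delta$ with $|\psi|\le B$.

An estimator $f(T)$ uses only the narrow and full regressions. Rules of this kind are studied by Armstrong, Kline and Sun (2024). Put $\rho_B=\inf_f\mathrm{Regret}_B(f(T))$.

**Theorem 4.** *Suppose NP ≠ RP.*

*(a) For every $B>0$, the infimum of $\mathrm{Regret}_B$ over all polynomial-time estimators equals $\rho_B$. Moreover, $\rho_B\ge\frac13-4\pi^2/B^2$.*

*(b) For every $\epsilon\in(0,1/3)$ there is a $B$ such that no polynomial-time estimator has risk at most $1-\epsilon$ in all regressions with the following properties: $|\psi|\le B$, some sub-model with $t_S\le\epsilon$ is correctly specified, and $\mathrm{Risk}(\hat\psi_{\rm FIC})\le2/3$.*

Thus orthogonalization, screening and polynomially long candidate lists cannot improve on two regressions in worst-case regret.

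**Remark 2.** Theorems 3 and 4 address different objections. The designs in Theorem 3 are nearly orthogonal, and FIC gains there because a misspecified low-variance sub-model is almost unbiased for the focus. In Theorem 4(b) the gain comes from a correct sub-model, but the designs are exponentially ill-conditioned.

## 5 Concluding Remarks

The cost of focused averaging is set by $k\eta^2$. Orthogonalization suffices when this quantity is small, and a search over the original sub-models suffices in general. Under rETH, no other estimator can substantially reduce the exponent.

The lower bounds concern worst-case designs, so they are consistent with good performance of FWALS in particular applications. The constants in Section 3 were chosen for the proof and are too large for practical use, and we report no simulations. Practical tuning of the search and removal of the logarithmic gap remain open.

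## Appendix A

Let $K\subset\mathbb R\times[0,1]$ be a finite set containing $(0,1)$. Let $(-\varrho(K),t^*)$ minimize $p^2+2t$ over its convex hull. By (1),
$$\hat\psi_{\rm FIC}=T-\varrho(K)\quad\text{for}\quad K=\{(\hat\psi_S-T,\,t_S):S\subseteq[k]\}.$$
The same formula holds for any list of sub-models containing the full model. Write
$$H_K(r)=\max_{(p,t)\in K}(rp-t),\qquad \mathrm{dist}(K,K')=\sup_{|r|\le1}|H_K(r)-H_{K'}(r)| .$$
This quantity is at most the Hausdorff distance between $K$ and $K'$ in the $\ell_1$ norm.

**Lemma 1.** *The number $\varrho(K)$ minimizes $r^2/2+H_K(r)$, and the following hold.*

*(i) $|\varrho(K)|\le1$.*

*(ii) If $K$ has points with $p\ge M$ and with $p\le-M$, where $M>0$, then $|\varrho(K)|\le1/M$.*

*(iii) $(\varrho(K)-\varrho(K'))^2\le2\,\mathrm{dist}(K,K')$.*

*Proof.* The first-order condition is
$$\varrho(p+\varrho)\le t-t^*\quad\text{for all }(p,t)\in K. \tag{5}$$
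It says that $(-\varrho,t^*)$ maximizes $\varrho p-t$ over the hull. Hence $-\varrho$ is a subgradient of $H_K$ at $\varrho$, which proves the first claim. For (i), put $(0,1)$ in (5). For (ii), use the point whose first coordinate has the sign of $\varrho$. For (iii), both functions $r^2/2+H$ are 1-strongly convex, so each increases by at least $(\varrho(K)-\varrho(K'))^2/2$ on moving to the other minimizer. Add the two inequalities. ∎

*Proof of Theorem 1.* The left side is at most four, so we may assume $\eta\le1/2$. Let $I_S$ be the coordinate projection, $b^*=Q^{-1/2}b$, and $c^*=Q^{-1/2}c$.

We have $|g_S|^2\le t_S/(1-\eta)\le2$. Equation (2) with $Q_0=I$ gives $|g_S-I_Sb|\le\sqrt2\,\eta$. Since $\|Q^{1/2}-I\|\le\eta$ and $|b^*|=1$, we also have $|b-b^*|\le\eta$. Therefore
$$|Q^{1/2}g_S-I_Sb^*|\le(2\sqrt2+1)\eta\le4\eta .$$
Take inner products with $c^*$ and $b^*$. The sets $K$ for FIC and for FWALS, which share the same $T$, are then within $4\eta(|c^*|+1)$ of each other. Finally, $\mathbb E|c^*|\le(1+B)\sqrt k$, and Lemma 1(iii) applies. ∎

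*Proof of Theorem 2.* If $\eta>1/16$, then $2^k\le e^{256\Delta}$ and there is nothing to prove. Let $\eta\le1/16$. The bound on the cost follows from $L\le\log_2(4D/\gamma^2)$ and the definition of $p_0$. Below, $C$ denotes constants depending only on $B$.

*Step 1: the linearization.* By (2), $h_S-(a_S-a_R)=\Pi_SA(a_S-a_R)$. Hence
$$|h_S-(a_S-a_R)|\le\eta|a_S-a_R|\le2\eta|h_S| . \tag{6}$$
Also $|a_S|^2\le1/(1-\eta)$, $|v|^2\le1+\eta$, and $|h_S|\le3$.

Let $\lambda>0$ and $S=\mathsf N(R,u/\lambda)$. Then $S$ maximizes $\langle h_S,u\rangle-\frac\lambda2|h_S|^2$ to within $\lambda\zeta/2$. Combine this with (6) and the inequality $2\eta|h_S||u|\le\frac\lambda2|h_S|^2+2\eta^2|u|^2/\lambda$. For every $S'$ we obtain
$$\langle a_S-a_R,u\rangle\ge\langle h_{S'},u\rangle-\frac\lambda2\big(|h_{S'}|^2+\zeta\big)-\frac{2\eta^2|u|^2}{\lambda}. \tag{7}$$

*Step 2: the walks.* For $\ell<L$ and $\xi\sim\mathrm N(0,I+A)$, define
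$$G(\xi)=\max_S\{\langle h_S,\xi\rangle-\lambda_\ell|h_S|^2\}.$$
Call the pair $(R,\ell)$ *wide* if $\mathbb EG(\xi)>\kappa d_\ell$.

Suppose $(R,\ell)$ is not wide and $|a_{S^*}-a_R|\le d$, where $d=d_\ell$. We claim that the next step of the walk lands within $d/2$ of $a_{S^*}$ with probability at least $p_0$.

Put $\sigma=1/(512\lambda_\ell)$ and $h_*=h_{S^*}$, so that $|h_*|\le17d/16$. Consider first the shifted step $\hat S=\mathsf N(R,h_*+\sigma\xi)$, and write $\hat h=h_{\hat S}$. Its defining property gives
$$|\hat h-h_*|^2\le2\sigma\langle\hat h-h_*,\xi\rangle+\zeta\le2\sigma\{G(\xi)+\lambda_\ell|\hat h|^2-\langle h_*,\xi\rangle\}+\zeta .$$
Thus $e=\mathbb E|\hat h-h_*|^2$ satisfies
$$e\le\frac{d^2+2e+3d^2}{256}+\frac{d^2}{128},$$
so $e\le3d^2/127$. By Markov's inequality, $|\hat h-h_*|\le d/4$ with probability at least $1/2$. On that event, (6) gives
$$|a_{\hat S}-a_{S^*}|\le d/4+2\eta|\hat h|+\eta d\le d/2 .$$

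The likelihood ratio of $h_*+\sigma\xi$ with respect to $\sigma\xi$ has second moment at most $\exp(2d^2/\sigma^2)=\exp\{2(512\kappa)^2\}$. By the Cauchy–Schwarz inequality, the unshifted step succeeds with probability at least $p_0$. This proves the claim.

Since $|a_{S^*}-a_\emptyset|\le d_0$, each walk has probability at least $p_0^L$ of either visiting a wide pair or ending within $d_L$ of $a_{S^*}$. Take a union bound over $S^*$. Except with probability $2^ke^{-k-1/\gamma}\le\gamma$, one of the following holds:

- (A) some walk visits a wide pair;
- (B) every $a_S$ is within $d_L$ of the endpoint of some walk.

We condition on the walks from now on. Write $Z=\bar Z+\xi$ with $\xi\sim\mathrm N(0,I+A)$. Then $|\bar Z|^2\le(1+\eta)B^2k$, so the event
$$\mathcal E=\{|Z|^2+|\bar Z|^2\le k/\gamma^2\}$$
has probability at least $1-C\gamma^2$.

*Step 3: case (A).* Let $(R,\ell)$ be a wide pair that was visited. Put $\lambda=\lambda_\ell$ and $S_\pm=\mathsf N(R,\pm Z/\lambda)$. Assumption 2 and (6) give, for every $S'$,
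$$|\langle h_{S'},\bar Z\rangle|\le2B+\frac\lambda2|h_{S'}|^2+\frac{2\eta^2|\bar Z|^2}{\lambda}.$$
Apply (7) with $S'$ attaining $G(\pm\xi)$:
$$\pm(\hat\psi_{S_\pm}-\hat\psi_R)\ge G(\pm\xi)-2B-\frac{\lambda\zeta}2-\frac{2\eta^2(|Z|^2+|\bar Z|^2)}{\lambda}.$$
On $\mathcal E$, the last two terms total at most $(1/256+2\gamma^4)\kappa d_\ell\le\kappa d_\ell/2$. Moreover, $\mathbb EG(\pm\xi)>\kappa d_\ell>1/\gamma$.

Since $G$ is 3-Lipschitz, the Gaussian Poincaré inequality gives $\mathbb E|G-\mathbb EG|\le4$. Also $\mathbb E|\hat\psi_R-T|\le B+1$. By Markov's inequality, with probability at least $1-C\gamma$,
$$\pm(\hat\psi_{S_\pm}-T)\ge\frac1{4\gamma}\quad\text{for both signs.}$$
Both $S_+$ and $S_-$ are on the list. By Lemma 1(ii), the two estimators then differ by at most $8\gamma$.

*Step 4: case (B).* Let $r$ be a grid point and $u=rZ-v$. On $\mathcal E$ we have $\eta|u|\le2D/\gamma$. Let $S^*$ maximize $\langle a_S,u\rangle$, and let $R$ be an endpoint with $|a_R-a_{S^*}|\le d_L$. Apply (7) with $\lambda=\gamma/d_L^2$ and $S'=S^*$, and then (6). The listed model $S=\mathsf N(R,u/\lambda)$ satisfies
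$$\langle a_{S^*}-a_S,u\rangle\le\eta d_L|u|+\frac\lambda2(|h_{S^*}|^2+\zeta)+\frac{2\eta^2|u|^2}\lambda\le2\gamma+\gamma+8\gamma .$$

Now $H_K(r)=\max_S\langle a_S,rZ-v\rangle-rT$. On $\mathcal E$, this function and its counterpart for the list are Lipschitz with constant $3|Z|\le3\sqrt k/\gamma$. Hence they differ by at most $17\gamma$ on $[-1,1]$. By Lemma 1(iii), the squared difference of the estimators is at most $34\gamma$.

On the exceptional events the squared difference is at most four. Its expectation is therefore at most $C\gamma$, and we take $\gamma\le\epsilon/C$. ∎

## Appendix B

The first lemma identifies a configuration in which FIC gains one third.

**Lemma 2.** *There is an absolute constant $h_0>0$ with the following property. Let $T\sim\mathrm N(\psi,1)$ with $\psi>0$. Let $K'$ be a random finite subset of*
$$\{(p,0):p\le\psi-T\}\cup\{(p,1):p\le0\}$$
*that contains $(-T,0)$, $(\psi-T,0)$ and $(0,1)$. If $\mathbb E\,\mathrm{dist}(K,K')\le h_0$, then $T-\varrho(K)$ has risk at most $2/3$.*

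*Proof.* Put $\xi=T-\psi$. For $r\ge0$ we have $H_{K'}(r)=\max(-r\xi,-1)$.

If $\xi>0$, Lemma 1 and convexity give $\varrho(K')=\min(\xi,1/\xi)$. If $\xi\le0$, they give $\varrho(K')\le0$, while (5) at $(-T,0)$ shows that $\varrho(K')$ lies between $0$ and $T$. In that case $T\le T-\varrho(K')\le\max(0,T)\le\psi$, so the error is at most $|\xi|$.

With $\phi$ and $\Phi$ the standard normal density and distribution function, the risk of $T-\varrho(K')$ is therefore at most
$$\tfrac12+\mathbb E[(\xi-1/\xi)^2;\xi>1]=\tfrac12+2\{\phi(1)-1+\Phi(1)\}<0.66664<\tfrac23 .$$
Lemma 1(iii) and the triangle inequality in $L^2$ finish the proof. ∎

We use two facts about randomized estimators $f(T)$ with values in $[-B',B']$. First, their risks are Lipschitz in $\psi\in[-B',B']$, with constant $4B'+4B'^2$. Second, on any interval of half-length $a$, the maximal risk is at least $1-\pi^2/a^2$. This is the van Trees inequality with a squared cosine prior (Gill and Levit 1995). Consequently, on every sufficiently fine grid $\psi_1,\dots,\psi_m$ in a subinterval of length at least $4\pi/\sqrt\epsilon$,
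$$\max_j\mathbb E_{\psi_j}(f(T)-\psi_j)^2\ge1-\epsilon/2\quad\text{for all such }f. \tag{8}$$

The next lemma turns a risk guarantee into a satisfiability algorithm. For a satisfiable formula $\varphi$, let $x^*$ be its lexicographically largest satisfying assignment.

**Lemma 3.** *Fix $m\ge2$, points $\psi_1,\dots,\psi_m\in[-B',B']$, numbers $\tau_j$, and $\epsilon'>0$. Suppose that every randomized $f(T)$ with values in $[-B',B']$ has risk at least $\tau_j+\epsilon'$ at some $\psi_j$.*

*Suppose further that, from a formula $\varphi$ with $n$ clauses and distinct strings $z_1<\dots<z_m$ of equal length, one can construct in polynomial time $(Q,b,c_0)$ with $b^\top Q^{-1}c_0=0$ and the following property. If $z_j$ is a prefix of $x^*$, then a given estimator, clipped to $[-B',B']$, has risk at most $\tau_j$ under $c\sim\mathrm N(c_0+\psi_jb,Q)$.*

*Then $x^*$ can be found with probability at least $2/3$ by $O(n\log n)$ simulated runs of the estimator.*

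*Proof.* In the family $\mathrm N(c_0+\psi b,Q)$, the target equals $\psi$ and $T$ is sufficient. So the clipped estimator has risk at least $\tau_j+\epsilon'$ for some $j$.

The loss is bounded. Hence $O(\log n)$ runs estimate all $m$ risks to within $\epsilon'/3$, with failure probability at most $n^{-2}$. Choose a $j$ whose estimate exceeds $\tau_j+\epsilon'/2$. Such a $j$ exists, and $z_j$ is not a prefix of $x^*$.

Now maintain a list of fewer than $m$ strings of equal length, one of which is a prefix of $x^*$. Extend each by one bit in both ways, and use the procedure above to delete strings until fewer than $m$ remain. After $O(n)$ deletions the strings are complete assignments, which we test. An unsatisfiable formula is never accepted. ∎

The digits of $c$ that an algorithm can read can be simulated, to any fixed accuracy in total variation, with polynomial overhead. This suffices because the loss is bounded. For the same reason, fixed real constants in our constructions may be replaced by rational approximations in the simulation.

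*Proof of Theorem 3.* We use the following form of the result of Dinur (2007). A 3-CNF formula with $n$ clauses can be mapped in polynomial time to one with $n\log^{O(1)}n$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates a fixed positive fraction of the new clauses.

*Step 1: a maximization problem.* Suppose $z_j$ is a prefix of $x^*$. The formula "$\varphi(x)$ and $x\ge z_i0\cdots0$" has a 3-CNF encoding with $O(n)$ clauses, and it is satisfiable exactly when $i\le j$.

Apply Dinur's map to these $m$ formulas, using disjoint variables, and repeat clauses cyclically to equalize their lengths. This gives $\varphi_1,\dots,\varphi_m$, each with $n'$ clauses, where $n\le n'\le n\log^{O(1)}n$. For $i>j$, every assignment violates at least $n'/q$ clauses of $\varphi_i$, where $q$ is an absolute integer.

Add a new literal $\neg y_i$ to every clause of $\varphi_i$, and consider
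$$\sum_{i=1}^m\big\{q\cdot(\text{number of satisfied clauses in block }i)+n'y_i\big\}.$$
Block $i$ has maximum $n'(q+1)$ if $i\le j$, and $n'q$ otherwise. The overall maximum is therefore $n'(mq+j)$. The indicator of a four-literal clause is a sum of 15 conjunctions. So the objective is a sum of $U=mn'(15q+1)$ conjunctions of four literals, with repetitions allowed.

Denote all the Boolean variables by $x_i$, and introduce one more, $x_0$. For each conjunction, let $\Lambda(x)$ be the sum of its literals, with $\neg x_i$ written as $x_0-x_i$. Create the three linear forms
$$\Lambda-3x_0,\qquad-\Lambda,\qquad4x_0 .$$
They sum to $x_0$. Their positive parts sum to four plus the value of the conjunction if $x_0=1$, and to at most four if $x_0=0$.

We obtain $3U$ forms $\ell_e(x)=\sum_i\ell_{ei}x_i$ with integer coefficients and $\sum_i|\ell_{ei}|\le8$. They satisfy
$$\sum_e\ell_e(x)=Ux_0,\qquad\max_x\frac1{3U}\sum_e(\ell_e(x))_+=\alpha_0+\alpha_1\frac jm\le2, \tag{9}$$
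where $\alpha_1=1/\{3(15q+1)\}$ and $\alpha_0=4/3+q\alpha_1$.

Fix an integer $J\ge4\pi/(\alpha_1\sqrt\epsilon)$. Put $B'=2J$ and $\psi_j=J(\alpha_0+\alpha_1j/m)$, and choose $m$ so that (8) holds.

*Step 2: the design.* Let $\nu\le1/8$ be a small positive rational, to be chosen. Constants in $O(\cdot)$ in Steps 2 and 3 depend only on $J$. For a large constant $C_1$, take the least $k$ with $k\eta^2\ge C_1U$. Put $n_0=\lfloor k/(30U)\rfloor$ and $V=3Un_0$.

Let $s_i=\sum_e|\ell_{ei}|$, and discard variables with $s_i=0$. The design has one main regressor $*$, one regressor for each of the at most $24U$ variables, and $V$ *leaves* $(e,l)$ with $1\le l\le n_0$. Further regressors, orthogonal to all others, bring the total to $k$. Note that $k\le20V$.

Set $Q=I+A$ with $A$ symmetric, where
$$b_*=1,\qquad b_i=\frac{\nu s_i}{3U},\qquad A_{i,(e,l)}=-\frac{J\ell_{ei}}{s_in_0},\qquad A_{*,(e,l)}=-\frac{8J\nu}V ,$$
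and all remaining entries of $A$ and $b$ are zero. We normalize $b$ in Step 3.

The block of $A$ joining non-leaves to leaves has absolute row sums at most $J$ and absolute column sums at most $9J/n_0$. Hence $\|A\|\le3J/\sqrt{n_0}$. Since $n_0\ge C_1/(60\eta^2)$, a large $C_1$ gives $\|A\|\le\nu\eta$. Assumption 1 holds.

Identify a sub-model $S$ with its indicators $x_*$, $x_i$ and $x_{el}$. The vector $AI_Sb$ is supported on the leaves, with entries $-J\nu(\ell_e(x)+8x_*)/V$. Its norm is at most $16J\nu/\sqrt V$. From $g_S=I_S(b-Ag_S)$ we get
$$g_S=I_Sb-I_SAI_Sb+e_S,\qquad|e_S|\le32J\nu^2/\sqrt V . \tag{10}$$
Since $\sum_ib_i\le8\nu$, it follows that $g_S^\top b=x_*+O(\nu)$. In particular, $\varsigma=(b^\top Q^{-1}b)^{1/2}=1+O(\nu)$.

*Step 3: the risk of FIC.* Let $\bar b=b/\varsigma$ be the normalized loading, and let $\mathbf 1$ be the indicator of the leaves. Put
$$c_0=\nu^{-1}\mathbf 1-(\nu^{-1}\bar b^\top Q^{-1}\mathbf 1)\,\bar b .$$
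Then $\bar b^\top Q^{-1}c_0=0$, and the coefficient of $\bar b$ is $O(1)$ by (10).

Take $c\sim\mathrm N(c_0+\psi_j\bar b,Q)$. Every coordinate has variance one. The leaves have mean $1/\nu$, and the other means are $O(1)$. Define
$$p_S=x_*c_*+\frac JV\sum_{e,l}x_{el}\big(\ell_e(x)+8x_*\big).$$
By (10), for all $S$ simultaneously,
$$|g_S^\top c-p_S|\le\sum_ib_i|c_i|+\frac{16J\nu}V\sum_{e,l}|c_{el}-\nu^{-1}|+\frac{32J\nu^2}{\sqrt V}|c| .$$
Each term has expectation $O(\nu)$, because $\mathbb E|c|=O(\sqrt V/\nu)$. Also $\mathbb E\max_S|p_S|=O(1)$. After normalization, therefore,
$$\mathbb E\max_S\big(|\hat\psi_S-p_S|+|t_S-x_*|\big)=O(\nu). \tag{11}$$

Among sub-models with $x_*=0$, we have $p_\emptyset=0$. The largest value is obtained by including the leaves with $\ell_e(x)>0$, and by (9) it equals $\psi_j$. If $x_*=1$, every $\ell_e(x)+8$ is nonnegative, so (9) gives
$$p_S\le c_*+J(x_0/3+8)\le p_{[k]} .$$
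Thus the set
$$K'=\{(p_S-T,0):x_*=0\}\cup\{(p_S-p_{[k]},1):x_*=1\}$$
has the form required in Lemma 2. By (11), $\mathbb E\,\mathrm{dist}(K,K')=O(\nu)$. Choose $\nu$ to make this at most $h_0$. Then FIC has risk at most $2/3$.

Finally, $\delta^\top Q\delta=(\mathbb Ec)^\top Q^{-1}\mathbb Ec=O(k/\nu^2)$, and all sub-model biases are $O(1)$ by (11). Assumption 2 holds with a $B$ that depends only on $\epsilon$.

*Step 4: conclusion.* By (4) and (8), Lemma 3 applies with $\tau_j=1-3\epsilon/4$ and $\epsilon'=\epsilon/4$. Since $\alpha<1/2$, the dimension $k$ is polynomial in $n$. This proves (a).

We also have $k\ge n$ and $k\eta^2=O(U)=O(n\log^{C_2}n)$ for an absolute $C_2$. With $C_0=C_2+1$, the running time in (b) decides 3-SAT in time $2^{o(n)}$. ∎

## Appendix C

A regression can be described by a matrix $X$ of auxiliary regressors, a unit vector $\omega$ in its column span, and data $y\sim\mathrm N(\theta,I)$. Then $Q=X^\top X$, $b=X^\top\omega$, $c=X^\top y$, and $\psi=\langle\omega,\theta\rangle$. If $P_S$ projects onto the columns in $S$, then
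$$\hat\psi_S=\langle P_S\omega,y\rangle,\qquad t_S=\langle P_S\omega,\omega\rangle .$$
Replacing $\theta$ by its projection onto the column span changes neither $\psi$ nor the law of $c$. We write $P_u$ for the projection onto the line through $u$.

**Lemma 4.** *Let $\omega=e_1\in\mathbb R^p$, let $\mathcal U_1,\dots,\mathcal U_m$ be nonempty finite sets of nonzero rational vectors in $\mathbb R^p$, and let $\gamma>0$. From formulas $\varphi_1,\dots,\varphi_m$ one can compute in polynomial time a rational matrix $X$ with independent columns in a space $\mathbb R^{N'}\supset\mathbb R^p$, one column being $\omega$. If $\varphi_j$ is the only satisfiable formula, the following hold.*

*(i) Every $P_S\omega$ is within $\gamma/N'$ of the set $\{0,\omega\}\cup\{P_u\omega:u\in\mathcal U_j\}$.*

*(ii) For each $u\in\mathcal U_j$, some $S$ has $|P_S\omega-P_u\omega|\le\gamma/N'$. Its span contains a vector $u'$ with $|u'-u|\le\gamma$ and $u'-u\perp\mathbb R^p$.*

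*Proof.* For every *label* $(i,u)$ with $u\in\mathcal U_i$, take a separate subset-sum instance that is solvable exactly when $\varphi_i$ is satisfiable. Its numbers and its target are positive integers.

We form groups of items, each item carrying an integer vector with one coordinate per label. The first group has one *labelled item* per label, carrying minus that instance's target in the label's coordinate. Every number in every instance gives a further group of two items. One carries the number in its label's coordinate, and the other carries zero.

Let $s$ be the number of groups, and append to each vector the indicator of its group. A set of items sums to $(0,\dots,0;1,\dots,1)$ exactly when it takes one item per group, solves the instance of its labelled item, and takes zeros in all other instances.

Encode these vectors as integers in a base large enough to prevent carries. Multiply each code by $s$ and subtract the code of $(0,\dots,0;1,\dots,1)$. The resulting integers $\alpha_l$ are distinct and have two properties:

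- every zero-sum set of $s$ items contains exactly one labelled item;
- the label $(i,u)$ occurs in some such set if and only if $\varphi_i$ is satisfiable.

Put $u_l=u$ for an item labelled $(i,u)$, and $u_l=0$ for the other items. For a large integer $M$, the columns of $X$ are $\omega$ and the vectors
$$X_l=\Big(M^2(1,\alpha_l,\dots,\alpha_l^{s-2}),\ \ M\alpha_l^s\,\omega+u_l,\ \ M^{-1}e_l\Big).$$
The middle block is $\mathbb R^p$, and the last block makes the columns independent. Below, $O(\cdot)$ hides factors that do not depend on $M$ and have polynomially many bits.

A sub-model containing the column $\omega$ has $P_S\omega=\omega$. Consider the other sub-models.

If $|S|<s$, the first blocks form $M^2$ times an integer Vandermonde matrix of full column rank. Every unit vector in the span therefore has norm $O(1/M)$ outside the first block. In particular, $|P_S\omega|=O(1/M)$.

If $|S|=s$, put $z_l=\prod_{l'\in S\setminus\{l\}}(\alpha_l-\alpha_{l'})^{-1}$. The divided-difference identities give $\sum_S z_l\alpha_l^r=0$ for $0\le r\le s-2$, and $\sum_S z_l\alpha_l^s=\sum_S\alpha_l$. Hence
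$$\sum_{S}z_lX_l=\Big(0,\ \ M\Big(\sum_S\alpha_l\Big)\omega+\sum_Sz_lu_l,\ \ z/M\Big). \tag{12}$$
If the integer $\sum_S\alpha_l$ is nonzero, the span contains $\omega+O(1/M)$, so $P_S\omega=\omega+O(1/M)$. The same holds when $|S|>s$, because distinctness of the $\alpha_l$ provides an $s$-subset with nonzero sum.

It remains to treat a zero-sum set of size $s$, with labelled item $l$. Dividing (12) by $z_l$ gives a vector $u'=u_l+O(1/M)$ in the span, and $u'-u_l$ lies in the last block. The span is generated by $u'$ and the columns in $S\setminus\{l\}$. By the case $|S|<s$, the projections of $u'$ and of $\omega$ onto those columns are $O(1/M)$. Thus $P_S\omega=P_{u_l}\omega+O(1/M)$.

A value of $M$ with polynomially many bits gives (i) and (ii). ∎

*Proof of Theorem 4.* By Valiant and Vazirani (1986), NP = RP follows if uniquely satisfiable formulas can be solved in randomized polynomial time. We apply Lemma 3 to such a formula $\varphi$. In Lemma 4 we take $\varphi_i$ to be "$\varphi(x)$ and $x$ begins with $z_i$". If $z_j$ is a prefix of $x^*$, only $\varphi_j$ is satisfiable.

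(a) Any $f$ can be clipped to $[-B,B]$ and approximated by a piecewise linear function with rational knots, with uniformly small change in risk on $|\psi|\le B$. So polynomial-time estimators come arbitrarily close to $\rho_B$.

For the converse, fix $\epsilon>0$. Divide $[-B,B]$ into $m\ge2$ intervals, so short that the risk of every $[-B,B]$-valued $f(T)$ varies by at most $\epsilon$ on each. For interval $j$, choose a regression whose target $\psi_j$ lies in it and whose FIC risk $r_j$ is within $\epsilon$ of the infimum over all such regressions. By the definition of $\rho_B$ and Jensen's inequality, every randomized $[-B,B]$-valued $f$ satisfies
$$\mathbb E_{\psi_j}(f(T)-\psi_j)^2\ge r_j+\rho_B-3\epsilon\quad\text{for some }j. \tag{13}$$

Embed these $m$ fixed regressions isometrically in one space $\mathbb R^p$, with a common $\omega=e_1$ and mutually orthogonal complements of $\omega$. Let $\vartheta$ be the sum of the components of their means orthogonal to $\omega$. Projecting $y\sim\mathrm N(\vartheta+\psi_j\omega,I)$ onto the $j$th space reproduces regression $j$.

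Each nonzero vector $a=P_S\omega$ of regression $j$ satisfies $P_a\omega=a$. For each such $a$, put in $\mathcal U_j$ a rational $u$ with $|P_u\omega-a|\le\gamma$. Construct $X$ by Lemma 4, and let $c_0=X^\top\vartheta$. Then $b^\top Q^{-1}c_0=\langle\omega,\vartheta\rangle=0$.

Suppose only $\varphi_j$ is satisfiable, and take $y\sim\mathrm N(\vartheta+\psi_j\omega,I)$ in $\mathbb R^{N'}$. The sets $K$ of the new design and of regression $j$ are at expected distance at most
$$\gamma(1+\sqrt p+|\vartheta|+B)+\frac{\gamma}{N'}(1+\sqrt{N'}+|\vartheta|+B).$$
By Lemma 1, a small fixed $\gamma$ makes the FIC risk in the new design at most $r_j+\epsilon$.

A polynomial-time estimator with regret at most $\rho_B-5\epsilon$ would then have risk at most $\tau_j=r_j+\rho_B-4\epsilon$. By (13) and Lemma 3, this would give NP = RP. Since $\epsilon$ is arbitrary, the infimum equals $\rho_B$.

For the numerical bound, take the two columns $\omega$ and $u=\omega+We_2$, with mean $\psi u$ and $0<\psi\le B$. The sub-model $\{u\}$ is unbiased and has variance $1/(1+W^2)$. For large $W$, Lemma 2 with its three required points shows that FIC has risk at most $2/3$. The van Trees bound on $[0,B]$ gives $\rho_B\ge1/3-4\pi^2/B^2$.

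(b) Take an integer $J\ge4\pi/\sqrt\epsilon$. Put $B=2J$ and $\psi_j=J(1+j/m)$, with $m$ chosen so that (8) holds. Let $\vartheta=We_2$ for a large integer $W$. Apply Lemma 4 with $\mathcal U_j=\{\theta_j\}$, where $\theta_j=\vartheta+\psi_j\omega$, and put $c_0=X^\top\vartheta$.

Suppose only $\varphi_j$ is satisfiable, and take $S$ and $u'$ from Lemma 4(ii). Under the mean $u'$, the sub-model $S$ is correctly specified, the target is $\psi_j$, and $t_S\le B^2/W^2+\gamma$. Moreover, $\langle P_{\theta_j}\omega,y\rangle$ has mean $\psi_j$ and variance at most $B^2/W^2$. For large $W$ and small $\gamma$, we therefore have $t_S\le\epsilon$, and Lemmas 4 and 2 show that FIC has risk at most $2/3$.

An estimator with the stated guarantee would have risk at most $1-\epsilon$ under $u'$. Since $|u'-\theta_j|\le\gamma$, its clipped version would have risk at most $1-\epsilon+4B^2\gamma$ under $\theta_j$. For small $\gamma$ this is at most $1-3\epsilon/4$. If the estimator ran in polynomial time, (8) and Lemma 3 would give NP = RP. ∎
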